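\documentclass[runningheads]{llncs}

\usepackage{amssymb, amsmath}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When Critical Paths of Smoothed Functions Lead to the Global Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Global optimization by smoothing rests on the expectation that the critical points of a smoothed function, traced as the smoothing vanishes, lead to the global minimizer. We determine when this is true. Among all probability kernels in all dimensions, apart from point masses, only the uniform distribution on an interval of the real line has this property for every smooth objective with a unique minimizer. We then recover the property in every dimension, for discontinuous functions under nonconvex constraints, by averaging over cubes and replacing function values by the reciprocals of their local ranks. Along the resulting critical branch the distance to the global minimizer never exceeds the smoothing parameter, whatever the number, depth and width of the other minima. We characterize all rank weights with this property, and all weights that suffice for nondegenerate minima. A stochastic finite-difference version uses only comparisons of function values. With suitable parameters and any prescribed confidence, it converges linearly to a nondegenerate global minimizer.
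\end{abstract}

\section{Introduction}

Multi-extremal problems with nonsmooth or discontinuous objectives offer little local information to an algorithm. A classical remedy is to average the objective with a kernel of width $h$, minimize the averaged function, and let $h$ decrease. The local theory of this approach is developed in \cite{MGN} for Lipschitz functions and in \cite{ENW} for discontinuous ones.

Norkin, Pichler and Kozyriev \cite{NPK} use it for constrained global optimization. They combine an exact penalty, successive smoothing and critical path following, and they give two reasons to expect global behavior. The first is that wide and deep minima survive smoothing. The second is that the curve of critical points which starts at the minimum of a strongly smoothed function may end at the global minimum. Neither expectation is made into a theorem there.

For one variable and Steklov's uniform kernel, the critical points are given by the equation $F(x+h)=F(x-h)$. This case is discussed in \cite[pp.~135--137]{MGN} and \cite{Norkin}, and the existence of a branch that reaches the global minimum is a form of the mountain climbing theorem \cite{Homma,GPY}. Ar{\i}kan, Burachik and Kaya \cite{ABK} proved that their trajectory method finds the global minimum of a univariate quartic polynomial. The method was extended to multivariate quartics in \cite{BK}.

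In several variables, the global guarantees known to us are of two kinds. One kind assumes, or derives from assumptions on the objective, that the smoothed functions are convex around their minimizers \cite{HLS,Yi}. The other applies an exponential or similar transformation whose strength is chosen for the given objective \cite{Xu,Jang}. In general, the global minimizer of a Gaussian smoothing can jump between branches \cite{Jo}.

In this article we settle the question for arbitrary kernels, and then obtain a critical path theorem in every dimension without any convexity assumption. The results are the following.

First, critical paths lead to the global minimum of every smooth objective with a unique minimizer if and only if $n=1$ and the kernel is uniform (Theorem~\ref{th:kernel}). The new part is the necessity, which requires no density, symmetry or moments of the kernel.

Second, we make the notion of a wide and deep minimum precise (Theorem~\ref{th:deep}). Averaging over cubes detects a well as soon as $\text{depth}\times\text{width}^{n-1}$ is large, and the exponent is sharp. Gaussian averaging needs $\text{depth}\times\text{width}^{n}$ to be large.

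Third, and this is the main result, we average a function $w$ of the local rank of $F$ instead of $F$ itself (Theorem~\ref{th:rank}). For $n\ge2$ the critical branch leads to the global minimum of every admissible, almost everywhere continuous objective if and only if
\[
\liminf_{v\to0}\,v\,w(v)>0 .
\]
It does so for every nondegenerate minimum if and only if
\[
\int_0^1 w(v)\,v^{-1/n}\,dv=\infty .
\]
For $n=1$ this integral diverges for every weight, which explains the special role of one variable.

Finally, we give a stochastic finite-difference algorithm with the same mechanism (Theorem~\ref{th:alg}). Rank weights are borrowed from evolution strategies \cite{IGO}. The shrinking of the cube resembles the peeling of boxes in \cite{FF} and the sign-based splitting in \cite{Anikin}.

These theorems concern where the smoothing method goes. They do not make it cheap: the parameters of the algorithm depend on the objective, and its cost is at least exponential in $n$. Exponential cost is unavoidable on such wide classes \cite{NY}.

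\section{Reduction of the constrained problem by an exact discontinuous penalty}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and $Q(x,h)=\{y:|y-x|\le h\}$. Consider the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in D},
\end{equation}
where $D\subseteq Q(0,R)\subset\R^n$ is nonempty and closed, and $f$ is bounded and lower semicontinuous on $D$. Take $C>\sup_D f$ and, in the spirit of \cite{Batukhtin}, put
\begin{equation}\label{eq:penalty}
F(x)=\begin{cases} f(x), & x\in D,\\ C+\|x\|^2, & x\notin D.\end{cases}
\end{equation}
The function $F$ is lower semicontinuous and has the same global minimizers as (\ref{eq:problem}). Its values can be compared without knowing $C$ and without evaluating $f$ outside $D$. For $t>0$ denote
\[
S_t=\{y:F(y)<\min F+t\},\qquad v(t)=\vol S_t .
\]

\begin{definition}\label{def:adm}
A function (\ref{eq:penalty}) is \emph{admissible} if it has a unique global minimizer $x^*$ and $v(t)>0$ for all $t>0$. The minimizer is \emph{nondegenerate} if there is $A\ge1$ such that
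\begin{equation}\label{eq:regular}
F(z)\le F(y)\quad\Longrightarrow\quad |z-x^*|\le A\,|y-x^*|
\end{equation}
for all $z$ and all $y$ in a neighborhood of $x^*$.
\end{definition}

For an admissible function, compactness and lower semicontinuity give
\[
\delta(t):=\sup_{y\in S_t}|y-x^*|\to0\qquad(t\to0).
\]
Sublevel sets are bounded, so after increasing $A$ we may assume (\ref{eq:regular}) for all $y\in Q(0,3R)$.

\begin{remark}
The condition $v(t)>0$ holds for the strongly lower semicontinuous functions of \cite{ENW,NPK}, because then $S_t$ contains a continuity point of $F$. Uniqueness is generic: the concave function $c\mapsto\min_D(f+\langle c,\cdot\rangle)$ is differentiable almost everywhere, and every minimizer is a supergradient of it. Condition (\ref{eq:regular}) holds at an interior minimum with a positive definite Hessian, and at an interior sharp minimum of a Lipschitz function. Nothing is assumed about the other local minima.
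\end{remark}

\section{Smoothed functions and their critical points}

A \emph{continuum} is a compact connected set. We use the following form of Browder's theorem.

\begin{lemma}\label{lem:browder} \cite{Browder}.
Let $X=\prod_i[a_i,b_i]$ and let $g:X\times[h_0,h_1]\to\R^n$ be continuous, with $g_i\le0$ for $x_i=a_i$ and $g_i\ge0$ for $x_i=b_i$. Then the zero set of $g$ contains a continuum that meets both $X\times\{h_0\}$ and $X\times\{h_1\}$.
\end{lemma}

Browder's theorem is stated for fixed points. Here it is applied to the projection of $x-g(x,h)$ onto $X$.

\subsection{Kernel smoothing of smooth functions}

Call $F\in C^\infty(\R^n)$ a \emph{test function} if $F$ and $\nabla F$ are bounded, $F$ has a unique global minimizer $x^*$, and $\liminf_{|x|\to\infty}F(x)>F(x^*)$. A \emph{kernel} is any Borel probability measure $\mu$ on $\R^n$ other than a point mass. Put
\[
F_h(x)=\int F(x+hy)\,\mu(dy),\qquad
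Z=\{(x,h)\in\R^n\times[0,\infty):\nabla F_h(x)=0\}.
\]

\begin{definition}\label{def:global}
A kernel is \emph{global} if, for every test function, $h$ is unbounded on the connected component of $Z$ that contains $(x^*,0)$.
\end{definition}

This is the least that critical path following requires. It allows any starting point at large $h$, any number of turning points, and any choice at bifurcations.

\subsection{Steklov smoothing of values and of ranks}

Now let $F$ be of the form (\ref{eq:penalty}). We use the uniform kernel on a cube and give every point $y$ a score $\varphi_{x,h}(y)$, which is larger for better points. In \emph{smoothing of values}, $\varphi_{x,h}=-F$. In \emph{smoothing of ranks},
\begin{equation}\label{eq:rank}
\varphi_{x,h}(y)=w\big(r_{x,h}(y)\big),\qquad
r_{x,h}(y)=\frac{\vol\{z\in Q(x,2h):F(z)\le F(y)\}}{(4h)^n}.
\end{equation}
The \emph{weight} $w:(0,1]\to(0,\infty)$ is continuous and strictly decreasing, and $w(0)=w(0+)\le\infty$. On $Q(x,h)$ the score (\ref{eq:rank}) depends only on the ordering of the values of $F$ in the doubled cube.

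Let $\Phi_i^\pm(x,h)$ be the integral of $\varphi_{x,h}$ over the face $y_i=x_i\pm h$ of $Q(x,h)$. For a fixed continuous score, $(2h)^{-n}(\Phi_i^+-\Phi_i^-)$ is the $i$th partial derivative of its Steklov average. For discontinuous functions this difference may jump across zero, so we use the following definition.

\begin{definition}\label{def:critical}
Let $A_i$ and $B_i$ be the closures in $\R^n\times(0,\infty)$ of the sets $\{\Phi_i^-\ge\Phi_i^+\}$ and $\{\Phi_i^-\le\Phi_i^+\}$. A point $(x,h)$ is \emph{critical} if it lies in $A_i\cap B_i$ for every $i$. The \emph{principal branch} is the union of all continua of critical points that contain $(0,R+1)$.
\end{definition}

Where the face integrals are continuous, criticality means $\Phi_i^+=\Phi_i^-$ for all $i$.

\begin{lemma}\label{lem:branch}
For both kinds of smoothing, a critical point satisfies $x_i=0$ or $|x_i|+h\le R$ for each $i$. For $h>R$ the only critical point is $x=0$. For every $h_0\in(0,R]$ there is a continuum of critical points in $\{h\ge h_0\}$ that joins $(0,R+1)$ to the level $h=h_0$.
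\end{lemma}

\begin{proof}
Let $x_i>0$ and $x_i+h>R$. Take points $y^\pm$ of the two $i$th faces that differ only in the $i$th coordinate. Then $y^+\notin D$ and $\|y^-\|<\|y^+\|$, so $F(y^-)<F(y^+)$.

The values of $F$ strictly between these two are taken on a set of positive volume near $y^+$. Hence also $r(y^-)<r(y^+)$. Moreover, every $z$ with $\|z\|\le\|y^+\|$ satisfies $F(z)\le F(y^+)$, so $r(y^+)$ is bounded away from zero on the face. Thus $\Phi_i^+$ is finite and $\Phi_i^->\Phi_i^+$.

This holds on an open set of pairs $(x,h)$, which therefore lies in $A_i$ and misses $B_i$. The case $x_i<0$ is symmetric, and the first two claims follow.

The closed sets $A_i$ and $B_i$ cover the half-space. So the critical points are exactly the common zeros of the continuous functions $g_i=\dist(\cdot,B_i)-\dist(\cdot,A_i)$. Apply Lemma~\ref{lem:browder} on $Q(0,R+1)\times[h_0,R+1]$. \qed
\end{proof}

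The next lemma shows that a moving cube cannot lose a concentrated mass unless some face carries a large integral. The bound does not depend on the length of the motion or on how often it turns back.

\begin{lemma}\label{lem:sweep}
Let $\psi\ge0$ be continuous and vanish outside $K=Q(p,\delta)$. Let $\Gamma\subset\R^n\times(0,\infty)$ be a continuum such that one of the cubes $Q(x,h)$, $(x,h)\in\Gamma$, contains $K$ and another is disjoint from $K$. If the integral of $\psi$ over every face of every one of these cubes is at most $b$, then
\[
\int\psi\le 4n\delta b .
\]
\end{lemma}

\begin{proof}
Take $b'>b$. The face integrals of $\psi$ are continuous in $(x,h)$. Hence $\Gamma$ lies in one component of the open set on which all of them are less than $b'$. This component contains a continuous path from a cube containing $K$ to a cube disjoint from $K$.

Fix one of the $2n$ faces, normal to the axis $i$. For each $s$, consider the first moment, if there is one, at which this face lies in the hyperplane $y_i=s$. Let $E$ be the union over $s$ of the positions of the face at these moments. The first moment is a monotone function of $s$ on each side of the initial position, so $E$ is a Borel set. Each nonempty section $E\cap\{y_i=s\}$ is a single face. By Fubini's theorem, $\int_E\psi\le2\delta b'$.

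An interior point $y$ of $K$ is initially inside the cube and finally outside it. When $y$ first lies on the boundary, it belongs to a face whose hyperplane has not contained $y$ before. So the $2n$ sets $E$ cover the interior of $K$. Summing over them and letting $b'\downarrow b$ proves the lemma. \qed
\end{proof}

\section{Global optimization by smoothing of values}

\begin{theorem}\label{th:kernel}
(Characterization of global kernels). A kernel on $\R^n$ is global if and only if $n=1$ and it is the uniform distribution on an interval.
\end{theorem}

\begin{proof}
Let $\mu$ be uniform on $[a,b]$. For $h>0$ and $x=x^*+uh$, the derivative $F_h'(x)$ has the sign of
\[
g(u,h)=F\big(x^*+(u+b)h\big)-F\big(x^*+(u+a)h\big).
\]
We have $g(-b,h)\le0\le g(-a,h)$. Lemma~\ref{lem:browder} gives a continuum of zeros of $g$ that joins $h=0$ to any prescribed level. Its image under $(u,h)\mapsto(x^*+uh,h)$ lies in $Z$ and contains $(x^*,0)$. So $\mu$ is global.

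For the converse, note that being global is preserved by invertible affine maps of $\mu$. A linear map is a change of variables, and a translation by $y_0$ shears $Z$ by $(x,h)\mapsto(x-hy_0,h)$.

\smallskip
\emph{Step 1: $n=1$ and $\mu$ is not uniform.} We first show that, after an affine map, there is a number $d$ such that
\begin{equation}\label{eq:density}
\mu((1,\infty))>0,\qquad
\mu((0,\infty))<d<\limsup_{\varepsilon\to0}\frac{\mu([-\varepsilon,\varepsilon])}{2\varepsilon}.
\end{equation}
The upper density of $\mu$ is positive $\mu$-almost everywhere. If the support is unbounded, say to the right, move a point of positive upper density to $0$ and a sufficiently distant point to $1$.

Otherwise let $[a,b]$ be the convex hull of the support. If the upper density were at most $1/(b-a)$ everywhere, the differentiation theorem would make $\mu$ uniform. So at some $y_0\in[a,b]$ it exceeds a number $d'>1/(b-a)$. Since $d'(y_0-a)+d'(b-y_0)>1$, we may assume, reflecting if necessary, that $\mu((y_0,b])<d'(b-y_0)$. Move $y_0$ to $0$ and a point slightly to the left of $b$ to $1$. This gives (\ref{eq:density}).

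Choose $\theta>0$ with $(1+2\theta)\mu((0,\infty))<d$, and then $c\in(0,1)$ with $(1+2\theta)(1-c)>1+\theta$. Choose $\varepsilon\in(0,c/2)$ with $\mu([-\varepsilon,\varepsilon])\ge2d\varepsilon$. Take smooth nonnegative functions as follows:
\begin{itemize}
\item $g_1$ vanishes outside $[-2\varepsilon,2\varepsilon]$, is at least $1/(2\varepsilon)$ on $[-\varepsilon,\varepsilon]$, and $\int g_1<1+\theta$;
\item $g_2$ is positive exactly on $(c,1)$, is at most $1+2\theta$, and $\int g_2>1+\theta$;
\item $g_3$ is positive exactly on $(1,\infty)$, and is bounded and nondecreasing.
\end{itemize}
Let $g=g_1-g_2+Lg_3$ with $L>0$, and $F(x)=\int_{-\infty}^xg$. The unique global minimizer of $F$ is $1$, and $F(1)<0$. Put $G(x,h)=\int g(x+hy)\mu(dy)$. For $0\le h\le1$,
\[
G(0,h)\ge d-(1+2\theta)\,\mu((0,\infty))>0 .
\]
For $0\le x\le2$ and $0\le h\le 1$,
\[
G(x,1)\ge L\!\int g_3\,d\mu-1-2\theta,\qquad
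G(2,h)\ge Lg_3(2)\,\mu((0,\infty))-1-2\theta .
\]
Both bounds are positive for large $L$.

Finally, multiply $g_3$ by a smooth cutoff far to the right. Then $F$ becomes a test function and $G(x,h)=F_h'(x)$. The change in $G$ on $[0,2]\times[0,1]$ is arbitrarily small, so $G$ stays positive on three sides of this rectangle. The component of $(1,0)$ cannot leave the rectangle, and $\mu$ is not global.

\smallskip
\emph{Step 2: $n\ge2$ and some one-dimensional projection of $\mu$ is neither uniform nor a point mass.} We may assume that it is the first coordinate. Let $F^{(1)}$ be the function of Step~1 for this projection, and put
\[
F(x)=F^{(1)}(x_1)+\sum_{i\ge2}\frac{x_i^2}{1+x_i^2}.
\]
The map $(x,h)\mapsto(x_1,h)$ sends the component of $(x^*,0)$ into the corresponding component for $F^{(1)}$. So $h$ is bounded on it.

\smallskip
\emph{Step 3: $n\ge2$ and every projection is uniform or a point mass.} This case does occur, for instance for the uniform measure on the sphere in $\R^3$. The support of $\mu$ is compact. After centering, $\mu$ is symmetric by the Cram\'er--Wold theorem. After a linear map its covariance matrix is diagonal, with first entry $\sigma^2\ge0$ and second entry $1$. Put $a=12\sigma^2+2$, $s=1/(2a)\le1/4$, and
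\begin{equation}\label{eq:quartic}
P(x)=(x_1^2-1)^2-sx_1+(x_1^2+x_1+1)x_2^2+\sum_{i\ge3}x_i^2 .
\end{equation}
This polynomial is coercive and has a unique global minimizer, whose first coordinate is positive. Odd moments of $\mu$ vanish, so, up to a function of $h$,
\[
P_h(x)=P(x)+h^2\big((6\sigma^2+1)x_1^2+x_1+\sigma^2x_2^2\big).
\]
The critical points are given by $x_2=\dots=x_n=0$ and
\[
4x_1^3-4x_1-s+h^2(ax_1+1)=0 .
\]
At $x_1=-s$ the left side equals $s(3-4s^2)+h^2/2>0$. For $x_1\ge-s$ it is at least $h^2/2-9/4$, and for $x_1\ge2$ it is positive. Thus the critical points with $x_1>-s$ form a compact, relatively open subset of $Z$ that contains $(x^*,0)$.

Compose $P$ with a smooth nondecreasing function that is the identity up to a high level and is eventually constant. The result is a test function. Since $\mu$ has compact support, its smoothing is unchanged near that compact set. Hence $\mu$ is not global. \qed
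\end{proof}

\begin{remark}
The computation for (\ref{eq:quartic}) also applies to the Gaussian, ball and cube kernels. So for $n\ge2$ they fail already on quartic polynomials. A fixed transformation of the values with positive derivative, such as $F\mapsto-e^{-\beta F}$, does not help either, because test functions can be scaled and shifted into its range.
\end{remark}

Although cube smoothing is not global for $n\ge2$, it detects wells of arbitrarily small mass.

\begin{theorem}\label{th:deep}
(Wide and deep minima). Let $F$ of the form (\ref{eq:penalty}) be continuous almost everywhere. Suppose that $F\ge\ell$ outside a cube $K=Q(p,\delta)\subseteq Q(0,R)$, that $F\le\ell+B$ on $Q(0,R+2)$, and that
\begin{equation}\label{eq:deep}
\int(\ell-F)_+>4n\,\delta\,B\,(2R+2)^{n-1}.
\end{equation}
Let $\Gamma\subset\{h>\delta\}$ be a continuum of critical points for smoothing of values that contains $(0,R+1)$. Then $|x-p|\le h+\delta$ on $\Gamma$.
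\end{theorem}

\begin{proof}
By Lemma~\ref{lem:branch} we may discard the part of $\Gamma$ with $h>R+1$, and the remaining cubes lie in $Q(0,R+1)$. The function $(\ell-F)_+$ equals its lower semicontinuous envelope almost everywhere. So there is a continuous $\psi$ with $0\le\psi\le(\ell-F)_+$ whose integral also exceeds the right side of (\ref{eq:deep}).

Consider a cube in $Q(0,R+2)$ with $h>\delta$ and $\Phi_i^-\le\Phi_i^+$. If its lower $i$th face meets $K$, the upper one does not. Then the mean of $F$ over the lower face is at least $\ell$, and the integral of $\psi$ over this face is at most $B(2h)^{n-1}$. The same bound is trivial if the face misses $K$.

By continuity and symmetry the bound holds for all faces of all cubes of $\Gamma$. Lemma~\ref{lem:sweep} shows that none of these cubes is disjoint from $K$. \qed
\end{proof}

\begin{example}
Let $F(x)=\|x\|^2-\Lambda$ on $K=Q(\mathbf1,\delta)$ and $F(x)=\|x\|^2$ elsewhere, with $\delta\le1/4$ and $\Lambda\ge4n$. Theorem~\ref{th:deep} applies with $R=2$, $\ell=0$ and $B=16n$ once $\Lambda\delta^{n-1}$ exceeds a constant depending on $n$.

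Conversely, let $\|x\|=1/4$, so that $x$ is at distance at least $1/2$ from $K$. Uniformly in $h$, the vector $\nabla F_h(x)-2x$ is $O_n(\Lambda\delta^{n-1})$ for the cube kernel and $O_n(\Lambda\delta^{n})$ for the Gaussian kernel. When the respective quantity is small, no critical path crosses the cylinder $\|x\|=1/4$, and the well is missed.
\end{example}

\section{Global optimization by smoothing of ranks}

We say that the principal branch \emph{leads to} $x^*$ if $x\to x^*$ along it as $h\to0$. By Lemma~\ref{lem:branch}, the branch reaches arbitrarily small values of $h$.

\begin{theorem}\label{th:rank}
(Characterization of global weights). Let $n\ge2$, and consider smoothing of ranks with a weight $w$.
\begin{enumerate}
\item[(a)] The principal branch leads to $x^*$ for every admissible, almost everywhere continuous $F$ if and only if
\begin{equation}\label{eq:condA}
\liminf_{v\to0}\,v\,w(v)>0 .
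\end{equation}
\item[(b)] It leads to $x^*$ for every admissible $F$ with a nondegenerate minimizer if and only if
\begin{equation}\label{eq:condB}
\int_0^1w(v)\,v^{-1/n}\,dv=\infty .
\end{equation}
\end{enumerate}
In both cases, when the condition holds, every point of the principal branch satisfies
\begin{equation}\label{eq:cone}
|x-x^*|\le h .
\end{equation}
\end{theorem}

In particular, the weight $v^{-\gamma}$ works in (a) exactly for $\gamma\ge1$, and in (b) exactly for $\gamma\ge1-1/n$.

\begin{proof}
We begin with a bound for faces far from $x^*$. Fix $0<\varepsilon<H$ and $t_0$ with $\delta(t_0)\le\varepsilon/2$. Suppose that $\varepsilon<h<H$ and that a face of $Q(x,h)$ meets $Q(x^*,\varepsilon/2)$. Then $S_{t_0}\subseteq Q(x,2h)$, and the opposite face misses $S_{t_0}$. So every point of the opposite face has rank at least $v(t_0)/(4H)^n$. The integral of the score over that face is therefore at most
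\begin{equation}\label{eq:far}
B=(2H)^{n-1}\,w\big(v(t_0)/(4H)^n\big)<\infty .
\end{equation}

\smallskip
\emph{Sufficiency in (a).} Suppose that a continuum $\Gamma$ of critical points contains $(0,R+1)$ and a point $(\bar x,\bar h)$ with $|\bar x-x^*|>\bar h$. Choose $\varepsilon$ and $H$ so that $\varepsilon<h<H$ on $\Gamma$. For all small $t\le t_0$, the cube $K=Q(x^*,\delta(t))$ lies in $Q(0,R+1)$ and is disjoint from $Q(\bar x,\bar h)$.

For $h>\varepsilon$, every point of $S_t$ has rank at most $v(t)/(4\varepsilon)^n$. By (\ref{eq:condA}), for small $t$ its score is at least $c/v(t)$, where $c>0$ does not depend on $t$.

Every continuity point of $F$ in $S_t$ is interior to $S_t$. So there is a continuous $\psi$ with values in $[0,1]$ that vanishes outside $S_t$ and has $\int\psi\ge v(t)/2$.

Let $\varepsilon<h<H$ and $\Phi_i^-(x,h)\le\Phi_i^+(x,h)$. Either the lower $i$th face misses $K$, or $\Phi_i^-\le B$ by (\ref{eq:far}). In both cases the integral of $\psi$ over this face is at most $Bv(t)/c$. By continuity this bound extends to $B_i\cap\{\varepsilon<h<H\}$. Symmetrically, it holds for the upper face on $A_i\cap\{\varepsilon<h<H\}$. Hence it holds for all faces of all cubes of $\Gamma$, and Lemma~\ref{lem:sweep} gives
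\[
\frac{v(t)}2\le4n\,\delta(t)\,\frac{Bv(t)}c .
\]
The volume $v(t)$ cancels, and $\delta(t)\to0$ gives a contradiction. This proves (\ref{eq:cone}).

\smallskip
\emph{Sufficiency in (b).} Let $|x-x^*|=h$, say with $x^*$ on the lower $i$th face of $Q(x,h)$. By (\ref{eq:regular}) there is $c>0$ such that
\[
\varphi_{x',h'}(y)\ge w(c\,|y-x^*|^n)
\]
for all $y$ near $x^*$ and all $(x',h')$ near $(x,h)$. The face contains an $(n-1)$-dimensional cube with a vertex at $x^*$. The integral of the right side over a small such cube is a positive multiple of
\begin{equation}\label{eq:subst}
\int_0^{\rho}w(cs^n)\,s^{n-2}\,ds=\frac{c^{1/n-1}}{n}\int_0^{c\rho^n}w(v)\,v^{-1/n}\,dv ,
\end{equation}
which is infinite. By Fatou's lemma, $\Phi_i^-(x',h')\to\infty$ as $(x',h')\to(x,h)$, while $\Phi_i^+$ stays bounded by (\ref{eq:far}). So no critical point lies on the cone $|x-x^*|=h$. The principal branch starts inside this cone and therefore stays inside it.

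\smallskip
\emph{Necessity.} Take $R=2$, $C=0$, a compact set $D\subseteq Q(\mathbf 1,1/16)$ and a function $f$ with $\sup_D f<0$. Thus $F(y)=\|y\|^2$ outside $D$. Suppose that
\begin{equation}\label{eq:thin}
\vol D\le\sigma,\qquad \int_{E\cap D}\varphi_{x,h}\le\sigma
\end{equation}
for every face $E$ of every cube $Q(x,h)$ with $1/8\le h\le2$. We claim that the principal branch leads to $0\ne x^*$ if $\sigma$ is small enough in terms of $n$ and $w$.

Let $|x|<1/4$ and $x_i>1/8$. We show that $\Phi_i^->\Phi_i^+$ for all $h$. For $h>2$ this was shown in the proof of Lemma~\ref{lem:branch}. For $h<1/8$ the cube $Q(x,2h)$ misses $D$, and the same argument applies, even under the weaker condition $x_i>0$.

Now let $1/8\le h\le2$, and let $y^\pm$ be corresponding points of the two faces, with $y^+\notin D$. Then
\[
F(y^-)\le\|y^-\|^2=\|y^+\|^2-4hx_i\le F(y^+)-1/16 .
\]
The set
\[
\{z\in Q(y^+,1/8):\ \|y^+\|^2-1/16<\|z\|^2\le\|y^+\|^2\}
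\]
lies in $Q(x,2h)$. Its volume is bounded below by a positive constant, because $1/4\le|y^+|\le9/4$. Its points outside $D$ count towards the rank of $y^+$ and not towards that of $y^-$. So, for small $\sigma$, we have $r(y^+)-r(y^-)\ge c_1(n)>0$. Since $w$ is continuous and strictly decreasing,
\[
\varphi(y^-)-\varphi(y^+)\ge c_2(n,w)>0 .
\]
By (\ref{eq:thin}), the part of the upper face inside $D$ has area at most $\sigma/w(1)$. Hence $\Phi_i^+$ is finite and, for small $\sigma$,
\[
\Phi_i^--\Phi_i^+\ge c_2\big(4^{1-n}-\sigma/w(1)\big)-\sigma>0 .
\]

The case $x_i<-1/8$ is symmetric. Thus no critical point has $1/8<|x|<1/4$, and the principal branch stays in $|x|\le1/8$. For $h<1/8$ the only critical point in this region is $x=0$. The claim is proved.

It remains to satisfy (\ref{eq:thin}). If a face of one of the cubes in question meets $D$, then $D\subseteq Q(x,2h)$. Consequently
\begin{equation}\label{eq:lowrank}
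r_{x,h}(y)\ge8^{-n}\vol\{z\in D:f(z)\le f(y)\},\qquad y\in D .
\end{equation}

Suppose that (\ref{eq:condB}) fails. Let $D$ be the Euclidean ball of radius $\rho$ centered at $\mathbf 1$, and let $f(y)=\|y-\mathbf 1\|^2-1$. The minimizer is nondegenerate. By (\ref{eq:lowrank}), the integral in (\ref{eq:thin}) is at most a constant multiple of (\ref{eq:subst}), with $c=c(n)$. This tends to zero with $\rho$, as does $\vol D$.

Suppose that (\ref{eq:condA}) fails. Let $\kappa>0$ be small and $l_j=2^{-j-7}$ for $j\ge1$. Choose $v_j\in(0,1]$ with $v_jw(v_j)\le\kappa l_j^2$, and define $\rho_j$ by $l_j\rho_j^{n-1}=8^nv_j$. Consider the disjoint parallelepipeds
\[
T_j=\big\{(1+s)\mathbf 1+z:\ 2l_j\le s\le3l_j,\ z\in\{0\}\times[0,\rho_j]^{n-1}\big\}.
\]
We have $\vol T_j=8^nv_j$. Every section of $T_j$ by a hyperplane $y_i=\mathrm{const}$ has area at most $\rho_j^{n-1}\le8^n\kappa l_j/w(1)$.

Put $D=\{\mathbf 1\}\cup\bigcup_jT_j$, with $f(\mathbf 1)=-1$ and $f=l_j-1$ on $T_j$. For small $\kappa$ the set $D$ is compact and lies in $Q(\mathbf 1,1/16)$. The function $F$ is admissible and continuous almost everywhere. By (\ref{eq:lowrank}), the score on $T_j$ is at most $w(v_j)$. So the integral in (\ref{eq:thin}) is at most
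\[
\sum_j\rho_j^{n-1}w(v_j)\le8^n\kappa\sum_jl_j .
\]
This bound and $\vol D$ tend to zero with $\kappa$, which completes the proof. \qed
\end{proof}

\begin{remark}
The failures above are not caused by the penalty. Declaring a large ball around the origin feasible, with $f=F$ on it, changes no rank. Uniqueness of $x^*$ cannot be dropped: if $F$ is even in each variable, the whole ray $x=0$ is critical, whether or not $0$ is a minimizer. The principal branch is connected, but we do not claim that it is a smooth arc.
\end{remark}

\section{Algorithm of the stochastic rank smoothing method}

We now replace faces by thin layers and ranks by their sample versions, using the weight $1/v$. The parameters are a rate $\theta\in(0,1/4]$, a sample size $T\ge1$ and a failure probability $\beta\in(0,1)$. Start from $x_0=0$ and $h_0=R$. For $k=0,1,\dots$ perform the following steps.
\begin{enumerate}
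\item For each $i$, let $L_i^-$ and $L_i^+$ be the closed layers of $Q_k=Q(x_k,h_k)$ of thickness $2\theta h_k$ adjacent to the two $i$th faces.
\item For each layer, draw $y$ uniformly from the layer and $z_1,\dots,z_T$ uniformly from $Q(x_k,2h_k)$, all independently, and compute
\[
\omega=\frac{T+1}{1+\#\{j:F(z_j)\le F(y)\}} .
\]
Let $a_i^\pm$ be the mean of $K_k=\lceil2T^2\ln(8n(k+1)^2/\beta)\rceil$ independent copies of $\omega$.
\item With $\operatorname{sign}0=1$, put
\[
x_{k+1,i}=x_{k,i}+\theta h_k\operatorname{sign}(a_i^+-a_i^-),\qquad h_{k+1}=(1-\theta)h_k .
\]
\end{enumerate}
Step 3 removes from $Q_k$ the layer with the smaller mean in each pair. The cubes are nested, so $x_k$ converges to a point $x_\infty$. The method keeps no record value and makes no restarts.

\begin{theorem}\label{th:alg}
(Global convergence). Let $F$ be admissible.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are $\theta_0,T_0>0$ such that, for $\theta\le\theta_0$ and $T\ge T_0$, with probability at least $1-\beta$ we have $|x_\infty-x^*|\le3\varepsilon$.
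\item[(b)] If $x^*$ is nondegenerate, there are $\theta_0,T_0>0$ such that, for $\theta\le\theta_0$ and $T\ge T_0$, with probability at least $1-\beta$ we have
\[
|x_k-x^*|\le R(1-\theta)^k\qquad\text{for all }k .
\]
For fixed parameters, accuracy $\varepsilon$ then costs $O(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon)$ comparisons.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $y$ of rank $r$, the count in Step 2 is binomial. Hence
\[
\mathbb E[\omega\mid y]=\sum_{j=0}^T(1-r)^j .
\]
This is nonincreasing in $r$ and is at most $1/r$. It is at least $1/(2\bar r)$ whenever $r\le\bar r\le1$ and $T\bar r\ge1$.

Since $1\le\omega\le T+1$, Hoeffding's inequality applies conditionally on the past. A batch mean deviates from its expectation by more than $1/2$ with probability at most $2e^{-K_k/(2T^2)}$. The sum over all layers and steps is less than $\beta$. We work on the event that no such deviation occurs. Then the expected score of a removed layer exceeds that of the opposite layer by at most $1$.

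\smallskip
(a) Choose $t_0$ with $S_{t_0}\subseteq D$ and $\delta(t_0)\le\varepsilon/4$, and put $v_0=v(t_0)$. Choose $t\le t_0$ so that $\delta=\delta(t)$ satisfies
\begin{equation}\label{eq:choice}
24n\,\delta\,(2R)^{n-1}<v_0 .
\end{equation}
Put $v=v(t)$, $\theta_0=\min\{1/4,\delta/R\}$ and $T_0=(4R)^n/v$.

Suppose that $h=h_k\ge\varepsilon$ and that a layer $L$ removed at step $k$ meets $S_t$. Then $S_{t_0}\subseteq Q(x_k,2h)$. The opposite layer is at distance at least $h$ from $L$, so it misses $S_{t_0}$. Its expected score is at most $(4h)^n/v_0$, and this number is at least $1$. Points of $S_t$ have expected score at least $(4h)^n/(2v)$. Therefore
\[
\frac{\vol(L\cap S_t)}{\vol L}\cdot\frac{(4h)^n}{2v}\le\frac{2(4h)^n}{v_0},
\qquad\text{that is,}\qquad
\vol(L\cap S_t)\le\frac{4v}{v_0}\vol L .
\]

The removed layers normal to the axis $i$ have disjoint interiors. Those that meet $S_t$ lie in the slab $|y_i-x_i^*|\le3\delta$. Summed over all axes, their volume is at most $6n\delta(2R)^{n-1}$. By (\ref{eq:choice}), the steps with $h_k\ge\varepsilon$ remove from $S_t$ a volume less than $v$. So the first cube with $h_k<\varepsilon$ still meets $S_t$. It also contains $x_\infty$, whence $|x_\infty-x^*|\le2\varepsilon+\delta\le3\varepsilon$.

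\smallskip
(b) Choose $\lambda>0$ with
\[
\frac1{\lambda A^n}>(2A)^n+1 ,
\]
and put $\theta_0=\lambda/2$ and $T_0=(2/(A\lambda))^n$. We show by induction that $x^*\in Q_k$. It suffices to check that a layer $L$ containing $x^*$ is not removed. Write $h=h_k$.

The set $L\cap Q(x^*,\lambda h)$ occupies at least the fraction $(\lambda/2)^{n-1}$ of $L$. By (\ref{eq:regular}), its points have rank at most $(A\lambda/2)^n$. So the expected score of $L$ is at least
\[
\frac12\Big(\frac\lambda2\Big)^{n-1}\Big(\frac2{A\lambda}\Big)^n=\frac1{\lambda A^n}.
\]
A point $y$ of the opposite layer has $|y-x^*|\ge h$. By (\ref{eq:regular}), $F(z)<F(y)$ whenever $|z-x^*|<h/A$, and all such $z$ lie in $Q(x_k,2h)$. So the rank of $y$ is at least $(2A)^{-n}$, and the expected score of the opposite layer is at most $(2A)^n$. By the choice of $\lambda$, the layer $L$ is not removed.

Thus $|x_k-x^*|\le h_k=R(1-\theta)^k$. Step $k$ uses $2nTK_k=O(\ln(k+2))$ comparisons, which gives the cost bound. \qed
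\end{proof}

\section{Conclusions}

For convolution smoothing, critical path following is a global method in exactly one case: one variable and the uniform kernel. In more variables, the sharp faces of a cube still hold on to a well whose depth times width$^{n-1}$ is large. Replacing values by reciprocal local ranks makes every admissible global minimum deep enough in this sense. For almost everywhere continuous objectives the principal branch then stays within distance $h$ of the minimizer, and no weight of smaller order has this property. A sampled version of the method converges globally with high probability, and linearly at nondegenerate minima. It remains open to find broad classes of multi-extremal functions on which its sample sizes can be polynomial in the dimension.

\end{document}
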